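# Undercomplete Decomposition of Symmetric Tensors in Subquartic Time: a Sharp Conditional Lower Bound on Noise Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T=\sum_{p=1}^r u_p^{\otimes 3}$, where the $u_p\in\mathbb C^n$ are the linearly independent rows of a matrix $U$. Koiran and Saha recover the $u_p$ in linear time from a slightly perturbed copy of $T$, given a bound $B=\mathrm{poly}(n)$ on the condition number $\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2$. We ask how accurate a fast algorithm can be.

The true sensitivity of the decomposition is a number $\mu(T)$ that can be far smaller than $\kappa(T)$. Say that an algorithm *loses* $B^s$ if, for inverse-quasi-polynomial noise $\delta$, its error is at most $\mathrm{poly}(n,\mu(T),\|U\|_F)\,B^s\delta$. In exact arithmetic, and up to subpolynomial factors in the running times, we show the following.

- An algorithm that loses $B^s$ with $s<1/2$ and runs in time $n^c$, $c\ge3$, solves every polynomially conditioned linear system with $N$ nonzero entries in time $N^{c/2}$. If such systems need quadratic time, the algorithm needs time $n^4$.
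- The threshold $1/2$ is exact: a loss of $B^{1/2}$ is achievable in time $n^{\omega+1}$, where $\omega$ is the exponent of matrix multiplication. A loss of $B$ is achievable in linear time.
- The conditional quartic lower bound also holds for backward error, and for complete decompositions in the smoothed model of Koiran and Saha.

## 1 Introduction

### 1.1 Symmetric tensor decomposition

A symmetric tensor $T\in(\mathbb C^n)^{\otimes3}$ is *$r$-diagonalisable* if

$$T=\Phi(U):=\sum_{p=1}^r u_p^{\otimes 3}$$

for a matrix $U$ with linearly independent rows $u_1,\dots,u_r$. The rows are then unique up to order and cube roots of unity. Vectors $v_1,\dots,v_r$ form an *$\varepsilon$-approximate solution* for $T$ if $\|v_p-\zeta_pu_{\pi(p)}\|\le\varepsilon$ for some permutation $\pi$ and cube roots of unity $\zeta_p$.

Koiran and Saha [KS24, Theorem 1.1] prove the following for some constant $C$. Suppose that $\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2\le B$, and that the input $T'$ satisfies

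$$\|T-T'\|<(nB)^{-C}\,r^{-C\log^4(rB/\varepsilon)}. \tag{1}$$

Then an $\varepsilon$-approximate solution can be found in $O(n^3+T_{MM}(r)\log^2(rB/\varepsilon))$ operations, with probability tending to $1$ as $r\to\infty$. Here $T_{MM}(r)=r^{\omega+o(1)}$ is the cost of a matrix product. They expect that (1) can be improved.

### 1.2 The intrinsic sensitivity of the problem

We identify vectors with linear forms and symmetric tensors with cubic forms. The derivative of $\Phi$ at $U$ sends a matrix $\Theta$ with rows $\theta_p$ to

$$J_U\Theta=3\sum_p u_p^2\,\theta_p .$$

**Definition 1.1.** For any matrix $U$, let $\mu(U)=1/\sigma_{\min}(J_U)$. If $T=\Phi(U)$ is $r$-diagonalisable, let $\mu(T)=\mu(U)$.

This is the usual condition number of numerical analysis, studied for tensors in [Van17, BV18]. As $\delta\to0$, a change of size $\delta$ in $T$ can move $U$ by $(1+o(1))\mu(T)\delta$, and by no more. So the ideal form of (1) would give an error of about $\mu(T)\delta$.

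We always have $\mu(T)=O(\kappa(T)^2)$. But $\mu(T)$ can stay bounded while $\kappa(T)\to\infty$, because a decomposition need not become sensitive when its vectors become dependent.

### 1.3 Results and Techniques

**Model of Computation:** As in [KS24], we count exact arithmetic operations, including comparisons, square roots and cube roots. Algorithms may be randomized.

**Definition 1.2.** A decomposition algorithm receives integers $r\le n$, numbers $M\le B$ and $\delta>0$, and a symmetric tensor $T'$. It is promised that an $r$-diagonalisable tensor $T=\Phi(U)$ satisfies

$$\|T-T'\|\le\delta,\qquad \kappa(T)\le B,\qquad \max\{n,\|U\|_F,\mu(T)\}\le M. \tag{2}$$

It is an *$(s,c)$-algorithm* if there is a constant $a\ge2$ such that, whenever $r\ge a$ and $\delta\le2^{-(\log_2B)^a}$:

1. it outputs an $(M^aB^s\delta)$-approximate solution for $T$ with probability at least $2/3$;
2. it uses at most $n^{c+o(1)}\log^a(1/\delta)$ operations.

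The algorithm may thus lose any fixed power of $n$ and $\mu(T)$, and it only has to handle inverse-quasi-polynomial noise.

We compare this task with the following problem, denoted $\mathrm{SLS}_k$. The input is an invertible real matrix $S$ with at most $N$ nonzero entries and $\|S\|,\|S^{-1}\|\le N^k$, together with a vector $b$ of norm at most $1$. The goal is to find $S^{-1}b$ within distance $N^{-k}$.

**Theorem 1.3.** *Let $0\le s<1/2$ and $c\ge3$. If an $(s,c)$-algorithm exists, then for every fixed $k$, $\mathrm{SLS}_k$ can be solved with probability at least $2/3$ in $N^{c/2+o(1)}$ operations. The reduction makes one call, on a real tensor with $n=N^{1/2+o(1)}$ and $B=n^{O(1)}$.*

**Theorem 1.4.** *There exist a $(1,3)$-algorithm, a $(\frac12,\omega+1)$-algorithm and a $(0,\omega+2)$-algorithm. The first uses $O(n^3+T_{MM}(n)\log^2(1/\delta))$ operations.*

Both theorems are unconditional. The conjugate gradient method [HS52] solves $\mathrm{SLS}_k$ in $O(N^2)$ operations, and Kelner [Kel26] recently obtained the same exponent for bit complexity. We know of no smaller exponent valid for all $k$. The following is a version of the hardness assumptions for linear equations studied in [KZ17, KWZ20, BaV21].

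**Hypothesis 1.5.** For every $\gamma>0$ there is a $k$ such that no randomized algorithm solves $\mathrm{SLS}_k$ in $O(N^{2-\gamma})$ operations.

**Corollary 1.6.** *Assume Hypothesis 1.5. For $\omega+1\le c<4$, an $(s,c)$-algorithm exists if and only if $s\ge1/2$.*

For $c=3$, the same hypothesis places the optimal $s$ between $1/2$ and $1$. We do not determine it. Excluding $s=1/2$ there would imply $\omega>2$.

The closest earlier negative result is due to Beltrán, Breiding and Vannieuwenhoven [BBV19]. They show unconditionally that deterministic pencil-based algorithms are unstable relative to the intrinsic condition number. The algorithm of [KS24] lies outside their class because it is randomized. Theorem 1.3 applies to all algorithms. Under Hypothesis 1.5, no use of randomness or of iterative refinement gives such stability in subquartic time.

On the positive side, the polynomial robustness of Jennrich's algorithm is proved in [BCMV14]. The third algorithm of Theorem 1.4 is ordinary Gauss–Newton refinement with conjugate gradients (compare [SVD13]) and is included for comparison. The second is the one that matches the lower bound.

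#### 1.3.1 Outline of the reduction

1. Encode $Sx=b$ by $N^{o(1)}$ Sylvester equations in one unknown matrix of order $N^{1/2+o(1)}$.
2. Encode these equations as $J_W\Theta=3E$, for a known matrix $W$ and a known cubic form $E$. The rows of $W$ are linearly dependent, but $\mu(W)$ is polynomially bounded.
3. Move $W$ by about $\eta$ to a matrix $U_0$ with independent rows. This barely changes $\mu$, and makes $\kappa$ about $\eta^{-2}$.
4. For a tiny $\tau$, decompose $\Phi(U_0)+3\tau E$ and read off the solution $\Theta^*$.

#### 1.3.2 The reduction in more detail

**The threshold.** We would like to submit the tensor $\Phi(U_0+\tau\Theta^*)$, but we do not know $\Theta^*$. We do know $J_W\Theta^*$, which differs from $J_{U_0}\Theta^*$ by about $\eta\approx B^{-1/2}$. We treat this difference as noise. An algorithm that amplifies noise by much less than $B^{1/2}$ must then reveal $\Theta^*$.

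**Keeping $\mu$ small.** The squares of the rows of $W$ must encode a linear system, yet admit no approximate relation $\sum_pw_p^2\theta_p\approx0$. We first construct arbitrary quadratic forms with these properties. We then replace each by a family of squares, using two mutually unbiased bases.

**Borrowed tools.** Step 1 uses the quadratic identity with which Strassen [Str87] finds a large diagonal inside matrix multiplication, applied to digit vectors as in Behrend [Beh46]. It also uses permutation networks [Ben64, Wak68], which were applied to the factorization of sparse matrices in [D+20].

### 1.4 Organization of the paper

Section 2 contains basic estimates. Sections 3 and 4 carry out steps 1 and 2. Section 5 proves Theorem 1.3 and its backward error version, and Section 6 proves Theorem 1.4. Section 7 treats smoothed inputs.

## 2 Preliminaries

### 2.1 Norms and condition numbers

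The norm of a homogeneous form is the Frobenius norm of its symmetric tensor. In degree at most $3$, distinct monomials are orthogonal and have norms between $1/\sqrt6$ and $1$. Moreover $\|fg\|\le\|f\|\|g\|$, and directional derivatives satisfy $\|\partial_\xi f\|\le3\|\xi\|\|f\|$. For linear forms,

$$3\langle u^2\theta,v^2\varphi\rangle=\langle u,v\rangle^2\langle\theta,\varphi\rangle+2\langle u,v\rangle\langle u,\varphi\rangle\langle\theta,v\rangle. \tag{3}$$

If $\|U\|_F,\|V\|_F\le R$, then

$$\|J_U-J_V\|\le6R\|U-V\|_F,\qquad \|\Phi(V)-\Phi(U)-J_U(V-U)\|\le3R\|U-V\|_F^2. \tag{4}$$

The first bound follows from $u^2-v^2=(u-v)(u+v)$ and Cauchy–Schwarz. The second follows by integration.

Suppose that $U$ has independent rows. Let $d_1,\dots,d_r$ be the columns of $U^\dagger$, so that $u_p(d_q)$ is $1$ if $p=q$ and $0$ otherwise. For $F=\sum_qu_q^2\theta_q$ we have

$$\partial_{d_p}F=2u_p\theta_p+\sum_q\theta_q(d_p)\,u_q^2. \tag{5}$$

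Hence $\partial_{d_p}^2F=2\theta_p+4\theta_p(d_p)u_p$ and $\partial_{d_p}^3F=6\theta_p(d_p)$. This gives $\mu(T)=O(\kappa(T)^2)$.

### 2.2 From backward error to forward error

**Lemma 2.1.** *There is a constant $C$ with the following property. Let $T=\Phi(U)$ be $r$-diagonalisable, with $n,\kappa(T)\le B$. If $V\in\mathbb C^{r\times n}$ and $\|\Phi(V)-T\|\le\beta\le B^{-C}$, then the rows of $V$ form a $2\mu(T)\beta$-approximate solution for $T$.*

*Proof.* Write $\approx$ for equality up to $B^{O(1)}\beta$. The rows $a_p$ of $A=VU^\dagger$ satisfy $\sum a_p^3\approx\sum e_p^3$. Contracting with $(1,\dots,1)$ and with $(1,2,\dots,r)$ gives diagonal matrices $D_1,D_2$ such that

$$A^TD_1A\approx I,\qquad A^TD_2A\approx\mathrm{diag}(1,\dots,r).$$

So the $a_p$ form an eigenbasis of $(A^TD_2A)(A^TD_1A)^{-1}\approx\mathrm{diag}(1,\dots,r)$. After reordering, $a_p=t_pe_p'$ with $e_p'\approx e_p$.

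The cubes of the $e_p'$ are nearly orthonormal, so $t_p^3\approx1$. After multiplying the rows of $V$ by cube roots of unity, $A\approx I$.

Contracting $\Phi(V)-T$ twice with $d_p$ gives $\sum_qA_{qp}^2v_q\approx u_p$, and therefore $V\approx U$. By (4), $\|J_U(V-U)\|\le\beta+B^{O(1)}\beta^2\le2\beta$. ∎

## 3 From Sparse Systems to Sylvester Equations

In Sections 3–5 we fix $k$ and an instance $(S,b)$ of $\mathrm{SLS}_k$ with $N$ large. An object is *bounded* if its norm is $N^{O(1)}$, and $\alpha\lesssim\beta$ means $\alpha\le N^{O(1)}\beta$. These exponents depend only on $k$. Matrix units are denoted by $e_{ij}$.

**Theorem 3.1.** *In $N^{1+o(1)}$ operations one can construct bounded real matrices $P_\ell,Q_\ell,C_\ell$, for $1\le\ell\le\rho=N^{o(1)}$, of even order $\nu=N^{1/2+o(1)}$, such that:*

1. *$\|Y\|\lesssim\max_\ell\|P_\ell Y-YQ_\ell\|$ for every matrix $Y$.*
2. *The system $P_\ell Y-YQ_\ell=C_\ell$ has a bounded real solution $Y^*$, which contains the entries of $S^{-1}b$ at known positions.*
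3. *$P_1=Q_1=I$, and the four pairs $(e_{ij}\otimes I_{\nu/2},\,e_{ij}\otimes I_{\nu/2})$ with $i,j\in\{1,2\}$ occur among the $(P_\ell,Q_\ell)$.*

### 3.1 Programs acting on matrices

Let $d$ be the least integer with $2^{2d^2}\ge N$, and put $h=2^d$. Define

$$\Omega_0=\{0,\dots,h-1\}^d\subset\Omega=\{0,\dots,2h-1\}^d.$$

Both $m_0=|\Omega_0|$ and $m=|\Omega|$ are $N^{1/2+o(1)}$, while $h=N^{o(1)}$. We write a vector of length $m_0^2\ge N$ row by row as an $\Omega_0\times\Omega_0$ matrix, and pad it with zeros to an $\Omega\times\Omega$ matrix. Linear maps on such vectors are also extended by zero.

A *program* is a directed acyclic multigraph with a designated source, which has no incoming edge, and a designated sink, which has no outgoing edge. Each edge carries a map $X\mapsto AXA'$ on $m\times m$ matrices.

The *transfer* $\mathcal T_{uv}$ is the sum, over all paths from $u$ to $v$, of the composition of the maps along the path. The program *computes* the transfer from source to sink. It is *tame* if:

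- it has $N^{o(1)}$ vertices and edges, and can be written down in $N^{1+o(1)}$ operations;
- all its edge matrices and all its transfers are bounded.

Parallel composition of two tame programs is tame and computes the sum. Series composition of $O(\log N)$ uniformly tame programs is tame, provided all products of consecutive computed maps are bounded. Indeed, every transfer consists of one such product and at most two transfers inside single programs.

**Lemma 3.2.** *For every bounded real $\Omega_0\times\Omega_0$ matrix $H$, the entrywise product $X\mapsto H\circ X$ has a tame program.*

*Proof.* We use the identity

$$\|l-i-j\|^2=2\langle i,j\rangle+\|l-i\|^2+\big(\|j\|^2-2\langle l,j\rangle\big). \tag{6}$$

A vertex consists of a layer number in $\{0,\dots,2d+1\}$ and an integer counter of absolute value at most $8dh^2$. The source is in the first layer, the sink is in the last, and both have counter $0$. Edges join consecutive layers, in three stages.

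1. For $t=1,\dots,d$, there is an edge for each pair of digits $\alpha,\beta<h$. It keeps the entries whose row has $t$-th digit $\alpha$ and whose column has $t$-th digit $\beta$, and erases the others. It adds $2\alpha\beta$ to the counter.
2. There is an edge $X\mapsto A_gX$ for each $0\le g\le dh^2$, which adds $g$ to the counter. Here $A_g(l,i)=H(i,l-i)$ if $i,l-i\in\Omega_0$ and $\|l-i\|^2=g$. The other entries of $A_g$ vanish.
3. For $t=1,\dots,d$, there is an edge for each $\beta<h$ and $\beta\le\alpha<2h$. It selects entries as in stage 1, and changes the $t$-th digit of their row to $\alpha-\beta$. It adds $\beta^2-2\alpha\beta$ to the counter.

Every edge map has the required form. A matrix unit $e_{ij}$ survives stage 1 exactly when $i,j\in\Omega_0$, and then along a single path. Stage 2 splits it into the pieces $H(i,l-i)e_{lj}$.

Each piece follows at most one path in stage 3, and by (6) its final counter is $\|l-i-j\|^2$. The counter never leaves the allowed range. So only the piece with $l=i+j$ reaches the sink, where it arrives as $H(i,j)e_{ij}$.

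Starting from any vertex, a matrix unit splits at most once, into at most $m$ pieces. Hence all transfers are bounded. The size of the program is polynomial in $dh$. ∎

Let $\widehat S$ be the map on $m\times m$ matrices that acts as $S$ on the coordinates occupied by the unknowns, and as the identity on the others.

**Lemma 3.3.** *The map $\widehat S$ has a tame program.*

*Proof.* Every permutation of $\{0,1\}^g$ is a product of $2g-1$ permutations, each of which exchanges some pairs of strings differing in one fixed bit. The factors can be found in time $2^g\mathrm{poly}(g)$ [Ben64, Wak68].

Take $2^g=m_0^2$. Each factor has the form $X\mapsto H\circ X+H'\circ X^{\rm flip}$, where $H,H'$ are $0/1$ matrices and $X^{\rm flip}$ is a row or column permutation of $X$. Products of factors have norm $1$. By Lemma 3.2, every bounded matrix of order $m_0^2$ with at most one nonzero entry in each row and column therefore has a tame program. Call these matrices *monomial*.

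The lower triangular all-ones matrix $\Sigma$ of order $m_0^2$ has a program with two edges. One computes prefix sums within each row, and the other adds the totals of the earlier rows. The same holds for $\Sigma^T$, with the order reversed.

List the nonzero entries of $S$ once by rows and once by columns. Then $S$, padded with zeros, equals $F_1\Pi F_2^T$. Here $\Pi$ is monomial, $F_1$ records the row of each entry in the first list, and $F_2$ records the column of each entry in the second.

The nonzero rows of $F_i$ are indicators of disjoint intervals. An interval sum is a difference of two prefix sums, so $F_i=(\Pi_i-\Pi_i')\Sigma$ with $\Pi_i,\Pi_i'$ monomial. This gives a tame program for the padded $S$. To obtain $\widehat S$, add the identity and subtract a coordinate projection, using Lemma 3.2 once more. ∎

### 3.2 Finishing the proof of Theorem 3.1

**One matrix equation.** Attach an unknown matrix $X_v$ to each vertex of the program for $\widehat S$, and let $o$ be the source. Consider the square linear system

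$$X_{\rm sink}=Z_o,\qquad X_v-\sum_{e:u\to v}A_eX_uA_e'=Z_v\quad(v\ne o).$$

Its unique solution is

$$X_o=\widehat S^{-1}\Big(Z_o-\sum_{u\ne o}\mathcal T_{u,\rm sink}Z_u\Big),\qquad X_v=\mathcal T_{ov}X_o+\sum_{u\ne o}\mathcal T_{uv}Z_u.$$

So the inverse of the system is bounded. If $Z_o=b$ and the other $Z_v$ vanish, then $X_o=S^{-1}b$.

Stack the $X_v$ vertically, and place independent copies of the system side by side to make the unknown square. We obtain an equation

$$\mathcal L(X):=\sum_{i=1}^LA_iXA_i'=C$$

of order $N^{1/2+o(1)}$, with $L=N^{o(1)}$ terms and with $\mathcal L^{-1}$ bounded. Its solution $X^*$ contains $S^{-1}b$.

**Sylvester equations.** We use the following observation twice. If the commutators of a block matrix $Y$ with all the $e_{ij}\otimes I$ have norm $\lesssim\beta$, then $\|Y-I\otimes Y_{11}\|\lesssim\beta$. Indeed, the off-diagonal blocks of $Y$ and the differences of its diagonal blocks are blocks of these commutators.

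Put $A=\sum_ie_{1i}\otimes A_i$ and $A'=\sum_ie_{i1}\otimes A_i'$, so that $A(I_L\otimes X)A'=e_{11}\otimes\mathcal L(X)$. Let $Y$ be a $2\times2$ block matrix, with blocks of the size of $A$. Take the following pairs, where $1\le i,j\le L$.

| $P$ | $Q$ | Some blocks of $PY-YQ$ |
|---|---|---|
| $e_{11}\otimes I$ | $e_{11}\otimes I$ | $Y_{12}$ and $-Y_{21}$ |
| $e_{11}\otimes e_{ij}\otimes I$ | $e_{11}\otimes e_{ij}\otimes I$ | $[e_{ij}\otimes I,\,Y_{11}]$ |
| $e_{12}\otimes I$ | $e_{12}\otimes A'$ | $Y_{22}-Y_{11}A'$ |
| $e_{22}\otimes A$ | $0$ | $AY_{22}$ |

All right-hand sides are zero except the last, which is $e_{22}\otimes e_{11}\otimes C$. A solution is $\mathrm{diag}\big(I_L\otimes X^*,\,(I_L\otimes X^*)A'\big)$.

Suppose that every $PY-YQ$ has norm at most $\beta$. By the first three lines of the table, there is an $X$ such that $Y$ is within $\lesssim\beta$ of $\mathrm{diag}\big(I_L\otimes X,\,(I_L\otimes X)A'\big)$. The last line gives $\|\mathcal L(X)\|\lesssim\beta$. Hence $\|X\|,\|Y\|\lesssim\beta$, which proves properties 1 and 2.

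Finally, replace each triple $(P,Q,C)$ by $(I_2\otimes P,I_2\otimes Q,I_2\otimes C)$, and add the five pairs of property 3 with zero right-hand sides. By the observation, properties 1 and 2 are preserved. ∎

## 4 From Sylvester Equations to the Derivative of a Decomposition

**Theorem 4.1.** *In $N^{1+o(1)}$ operations one can construct a bounded real matrix $W$ with $r=N^{1/2+o(1)}$ rows and at most $r$ columns, and a real cubic form $E$, such that:*

1. *$\mu(W)\lesssim1$, even after $W$ is padded with zero columns to any width $n\le2r$.*
2. *$J_W\Theta^*=3E$ for a bounded real matrix $\Theta^*$, which contains the entries of $S^{-1}b$ at known positions.*
3. *The rows of $W$ come in pairs, and the sum of each pair has $N^{o(1)}$ nonzero entries.*

### 4.1 Quadratic forms without linear relations

Take variables $x_1,\dots,x_\rho$ and two vectors $y,z$ of $\nu$ variables each. Put $P(x)=\sum_\ell x_\ell P_\ell$ and $Q(x)=\sum_\ell x_\ell Q_\ell$. Let $q_1,\dots,q_{2\nu}$ be the entries of $y^TP(x)$ and of $Q(x)z$. Define

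$$E=\sum_\ell x_\ell\,y^TC_\ell z=\big(y^TP(x)\big)(Y^*z)-(y^TY^*)\big(Q(x)z\big). \tag{7}$$

Thus $E=\sum_\alpha q_\alpha\theta_\alpha^*$, where the coefficients of the linear forms $\theta^*_\alpha$ are the entries of $\pm Y^*$.

**Lemma 4.2.** *Let $\theta_1,\dots,\theta_{2\nu}$ be linear forms in $x,y,z$ and at most $N$ further variables. Put $F=\sum_\alpha q_\alpha\theta_\alpha$. Then $\max_\alpha\|\theta_\alpha\|\lesssim\|F\|$.*

*Proof.* Regard the further variables as additional $x_\ell$, with $P_\ell=Q_\ell=0$. Collecting the coefficients of the $\theta_\alpha$ into matrices and vectors, write

$$F=y^TP(x)\Big(Yz+Zy+\sum_\ell x_\ell\psi_\ell\Big)+\Big(-y^TY'+z^TZ'+\sum_\ell x_\ell\psi_\ell'^{\,T}\Big)Q(x)z.$$

Every coefficient of $F$ is $O(\|F\|)$. We sort the monomials by type.

*Type $xyz$.* These give the entries of $P_\ell Y-Y'Q_\ell$. Taking $\ell=1$ shows that $\|Y-Y'\|\lesssim\|F\|$. Property 1 of Theorem 3.1 then gives $\|Y\|,\|Y'\|\lesssim\|F\|$.

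*Types $xyy$ and $xzz$.* Split $y$ into halves $y_{(1)},y_{(2)}$. If $P_\ell=e_{ij}\otimes I$, then $x_\ell$ multiplies $\sum_t y_{(i)}^TZ_{jt}\,y_{(t)}$. Given $j$ and $t$, choose $i\ne t$. The entries of the block $Z_{jt}$ are then coefficients of $F$. The same argument applies to $Z'$.

*Types $xxy$ and $xxz$.* Among the terms of type $xxy$, the monomial $x_1^2$ multiplies $y^T\psi_1$. For $\ell\ne1$, the monomial $x_1x_\ell$ multiplies $y^T(\psi_\ell+P_\ell\psi_1)$. So $\|\psi_\ell\|\lesssim\|F\|$ for all $\ell$. The same argument applies to the $\psi'_\ell$. ∎

### 4.2 Replacing a quadratic form by squares

Let $D$ be the least power of $4$ with $D\ge400\rho^2$. We need an orthogonal matrix $H$ of order $D$ and a diagonal sign matrix $\Delta$ such that all entries of $H$ and of $H\Delta H^T$ are $\pm D^{-1/2}$.

In order $4$, take a normalized Hadamard matrix with constant first column, and $\Delta=\mathrm{diag}(-1,1,1,1)$. Then $H\Delta H^T=I-\frac12\mathbf 1\mathbf 1^T$. Kronecker powers give order $D$.

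Each form $q=q_\alpha$ can be written as $\sum_{\ell\le\rho}x_\ell b_\ell$, with $b_\ell$ linear in $y,z$. Introduce variables $v_{\rho+1},\dots,v_D$, *private* to this $\alpha$. For $1\le j\le D$, set

$$w_j=\sum_{\ell\le\rho}H_{j\ell}\frac{x_\ell+b_\ell}2+\sum_{\ell>\rho}H_{j\ell}v_\ell,\qquad w_{D+j}=\sum_{\ell\le\rho}H_{j\ell}\frac{x_\ell-b_\ell}2+\sum_{\ell>\rho}H_{j\ell}\Delta_{\ell\ell}v_\ell.$$

Put $\lambda_j=1$ for $j\le D$ and $\lambda_j=-1$ for $j>D$. Since $H$ is orthogonal,

$$\sum_{j=1}^{2D}\lambda_jw_j^2=q. \tag{8}$$

Let $\hat w_j$ be the part of $w_j$ in the private variables, so that $\sum_j\lambda_j\hat w_j^2=0$. The next lemma shows that multiples of this relation are the only linear relations among these squares.

**Lemma 4.3.** *Let $\theta_1,\dots,\theta_{2D}$ be complex linear forms, in any variables, with $\sum_j\lambda_j\theta_j=0$. Then*

$$\Big\|\sum_j\hat w_j^2\theta_j\Big\|^2\ge\frac16\sum_j\|\theta_j\|^2.$$

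*Proof.* Normalize so that $\sum_j\|\theta_j\|^2=1$, and put $\Gamma_{ij}=\langle\hat w_i,\hat w_j\rangle$. Each entry of $\Gamma$ is within $\rho/D$ of the corresponding entry of

$$\Gamma^0=\begin{pmatrix}I&H\Delta H^T\\H\Delta H^T&I\end{pmatrix}.$$

By (3),

$$3\Big\|\sum_j\hat w_j^2\theta_j\Big\|^2=\sum_{i,j}\Gamma_{ij}^2\langle\theta_i,\theta_j\rangle+2\sum_{i,j}\Gamma_{ij}\langle\hat w_i,\theta_j\rangle\langle\theta_i,\hat w_j\rangle.$$

With $\Gamma^0$ in place of $\Gamma$, the hypothesis makes the first sum equal to $1+\frac2D\|\sum_{j\le D}\theta_j\|^2\ge1$. The symmetric matrix with entries $\Gamma_{ij}^2-(\Gamma^0_{ij})^2$ has absolute row sums at most

$$2(1+\sqrt D)\rho/D+2\rho^2/D\le1/4.$$

So the first sum is at least $3/4$.

In the second sum, the diagonal terms are nonnegative. For $i\ne j$ we have $|\Gamma_{ij}|\le D^{-1/2}+\rho/D\le1/16$. The columns of $H$ are orthonormal, so $\sum_{i,j}|\langle\hat w_i,\theta_j\rangle|^2\le2$. By Cauchy–Schwarz, the off-diagonal terms contribute at least $-2\cdot\frac1{16}\cdot2=-\frac14$. The total is at least $1/2$. ∎

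### 4.3 Finishing the proof of Theorem 4.1

The rows of $W$ are the forms $w_{\alpha j}$, for all $\alpha$ and $j$. There are $r=4\nu D$ of them, in $\rho+2\nu+2\nu(D-\rho)\le r$ variables.

The sum $w_{\alpha j}+w_{\alpha,D+j}$ involves at most $D$ variables, which gives property 3. By (7) and (8), property 2 holds with $\theta^*_{\alpha j}=\lambda_j\theta_\alpha^*$.

For property 1, let $F=\sum_{\alpha,j}w_{\alpha j}^2\theta_{\alpha j}$. Put $\theta_\alpha=\frac1{2D}\sum_j\lambda_j\theta_{\alpha j}$ and write

$$\theta_{\alpha j}=\lambda_j\theta_\alpha+\theta'_{\alpha j}+\theta''_{\alpha j},$$

where $\theta'_{\alpha j}$ involves only the private variables of $\alpha$, and $\theta''_{\alpha j}$ involves none of them. Then $\sum_j\lambda_j\theta'_{\alpha j}=\sum_j\lambda_j\theta''_{\alpha j}=0$, and

$$F=\sum_\alpha q_\alpha\theta_\alpha+\sum_{\alpha,j}w_{\alpha j}^2(\theta'_{\alpha j}+\theta''_{\alpha j}). \tag{9}$$

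Fix $\alpha$ and grade $F$ by degree in the private variables of $\alpha$. The first sum in (9) has degree at most $1$, as do the terms with other indices $\alpha'$. So the parts of degree $3$ and $2$ are

$$\sum_j\hat w_{\alpha j}^2\theta'_{\alpha j}\qquad\text{and}\qquad\sum_j\hat w_{\alpha j}^2\theta''_{\alpha j}+2\sum_j\hat w_{\alpha j}(w_{\alpha j}-\hat w_{\alpha j})\theta'_{\alpha j}.$$

Each has norm at most $\|F\|$. Lemma 4.3 gives first $\|\theta'_{\alpha j}\|\lesssim\|F\|$, and then $\|\theta''_{\alpha j}\|\lesssim\|F\|$.

Now (9) yields $\|\sum_\alpha q_\alpha\theta_\alpha\|\lesssim\|F\|$, and Lemma 4.2 gives $\|\theta_\alpha\|\lesssim\|F\|$. Hence $\|\Theta\|_F\lesssim\|J_W\Theta\|$. ∎

## 5 Lower Bound for Undercomplete Decomposition

### 5.1 Proof of Theorem 1.3

Let $a$ be the constant of the given $(s,c)$-algorithm. Take $W,E,\Theta^*$ from Theorem 4.1, and pad $W$ to width $n=2r$. Let $R$ be a fixed power of $N$ with

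$$R\ge\max\{16r^2,\ \|W\|_F,\ \|\Theta^*\|_F,\ \mu(W)\}.$$

Since $s<1/2$, there is a fixed negative power $\eta$ of $N$ such that

$$\eta\le\frac1{100R^3},\qquad 18R^6(2R)^a\,\eta^{1-2s}\le N^{-3k}. \tag{10}$$

Set

$$M=2R,\qquad B=R^3/\eta^2,\qquad\delta=2^{-\lceil(\log_2B)^a\rceil},\qquad\tau=\frac\delta{18R^3\eta}.$$

Then $B=n^{O(1)}$, while $\delta$ and $\tau$ are smaller than every fixed negative power of $N$.

> **Algorithm 1: solving a sparse system with one decomposition**
>
> 1. Let $G=(0\mid I_r)$ and $U_0=W+\eta G$, with rows $u_p^0$.
> 2. Compute $T'=\Phi(U_0)+3\tau E$.
> 3. Run the decomposition algorithm on $T'$, with parameters $r,M,B,\delta$.
> 4. For each output vector, find the nearest $\zeta u_p^0$ with $\zeta^3=1$. Divide the vector by $\zeta$ and store it as row $p$ of a matrix $V$.
> 5. Output the entries of $(V-U_0)/\tau$ at the positions of $S^{-1}b$ in $\Theta^*$.

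**Error Analysis:** We use only the following properties of $G$:

$$\|G\|_F\le R,\qquad\sigma_{\min}(W+\eta G)\ge\eta/R. \tag{11}$$

They hold because $\|G\|_F=\sqrt r$ and the last $r$ columns of $U_0$ form $\eta I_r$.

Let $U=U_0+\tau\Theta^*$ and $T=\Phi(U)$. We check the promise (2).

First, $\|U-W\|_F\le2\eta R$. So $W,U_0,U$ all have Frobenius norm at most $2R$. By (4),

$$\|J_U-J_W\|\le24\eta R^2\le\frac1{2R},$$

and therefore $\mu(U)\le2R=M$.

Next, $\sigma_{\min}(U)\ge\eta/R-\tau R\ge\eta/(2R)$. So $T$ is $r$-diagonalisable, and

$$\kappa(T)\le4R^2+4rR^2/\eta^2\le B.$$

Finally, $3E=J_W\Theta^*$ and (4) give

$$\begin{aligned}\|T-T'\|&\le\|\Phi(U)-\Phi(U_0)-\tau J_{U_0}\Theta^*\|+\tau\|(J_{U_0}-J_W)\Theta^*\|\\&\le6R^3\tau^2+12R^3\tau\eta\le\delta.\end{aligned}$$

With probability at least $2/3$, step 3 thus returns an $\varepsilon$-approximate solution for $T$, where $\varepsilon=M^aB^s\delta$.

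By (11), the $3r$ vectors $\zeta u_p^0$ are at pairwise distance at least $\eta/R$. Since $\varepsilon+\tau R<\eta/(2R)$, step 4 finds the correct order and roots of unity. So $\|V-U\|_F\le\sqrt r\,\varepsilon$, and by (10),

$$\Big\|\frac{V-U_0}\tau-\Theta^*\Big\|_F\le\frac{\sqrt r\,\varepsilon}\tau=18\sqrt r\,R^{3+3s}(2R)^a\,\eta^{1-2s}\le N^{-3k}.$$

**Complexity Analysis:** For step 2, group the rows of $U_0$ into the pairs of Theorem 4.1, and use

$$u^3+u'^3=(u+u')(u^2-uu'+u'^2).$$

The first factor has $N^{o(1)}$ nonzero coefficients. So each pair costs $n^{2+o(1)}$ operations, and step 2 costs $n^{3+o(1)}$.

Step 3 costs $n^{c+o(1)}$, because $\log(1/\delta)$ is polylogarithmic in $n$. The other steps cost $O(n^3)$. The total is $n^{c+o(1)}=N^{c/2+o(1)}$. ∎

### 5.2 Backward error

**Corollary 5.1.** *Theorem 1.3 remains true if condition 1 of Definition 1.2 is replaced by the following: with probability at least $2/3$, the algorithm outputs $V\in\mathbb C^{r\times n}$ with $\|T'-\Phi(V)\|\le M^aB^s\delta$.*

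*Proof.* Such an output satisfies $\|T-\Phi(V)\|\le2M^aB^s\delta$. When this is at most $B^{-C}$, Lemma 2.1 shows that $V$ is a $(4M^{a+1}B^s\delta)$-approximate solution. So the algorithm is an $(s,c)$-algorithm, with a larger constant $a$. ∎

In particular, under Hypothesis 1.5, a residual of $\mathrm{poly}(n)\,\delta$ cannot be guaranteed with any time exponent $c<4$.

## 6 Upper Bounds

We now prove Theorem 1.4. All three algorithms start from the output of [KS24] and refine it, using different left inverses of the derivative.

### 6.1 The refinement step

Assume (2), and let $C$ be a large constant. Call $V$ *close* if $\|V-U\|_F\le B^{-C}$. By (4), a close matrix satisfies $\|V\|_F,\mu(V)\le2M$ and $\|V^\dagger\|\le2\sqrt B$.

If $a$ is large enough, then (1) holds with $\varepsilon=B^{-C-1}$. The algorithm of [KS24] then provides a close matrix with probability at least $0.9$, for a suitable ordering and scaling of the rows of $U$.

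Suppose that for each close $V$ we can apply a linear left inverse $\Lambda_V$ of $J_V$ with norm at most $K$, where $1\le K\le B^{O(1)}$. Put

$$V^+=V+\Lambda_V\big(T'-\Phi(V)\big).$$

Then $V^+-U=\Lambda_V\big(T'-\Phi(V)-J_V(U-V)\big)$. By (4),

$$\|V^+-U\|_F\le K\delta+6MK\|V-U\|_F^2\le K\delta+\tfrac12\|V-U\|_F.$$

So the iterates remain close, and after $O(\log(1/\delta))$ steps the error is at most $3K\delta$.

It remains to construct $\Lambda_V$ with $K=M^{O(1)}B^s$. That is, we must recover $\Theta$ linearly from $F=\sum_pv_p^2\theta_p$. Below, the $d_p$ are the columns of $V^\dagger$.

Taking all $\theta_p$ to be multiples of one linear form shows that, for every $\gamma\in\mathbb C^r$,

$$\Big\|\sum_p\gamma_pv_p^2\Big\|\ge\frac{\|\gamma\|}{3\mu(V)}. \tag{12}$$

In particular, $\|v_p\|\ge M^{-O(1)}$.

### 6.2 Loss $B^{1/2}$

For each $p$, consider the linear map

$$\Psi_p(\varphi,\gamma)=v_p\varphi+\sum_{q\ne p}\gamma_qv_q^2,$$

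where $\varphi$ is a linear form and $\gamma\in\mathbb C^{r-1}$. We have $3v_p\Psi_p(\varphi,\gamma)=J_V\Theta'$, where $\theta'_p=\varphi$ and $\theta'_q=\gamma_qv_p$ for $q\ne p$. So $\Psi_p$ is injective and $\|\Psi_p^\dagger\|\le M^{O(1)}$. For the same reason, the map $t\mapsto\sum_pt_pv_p^3$ is injective, with a pseudoinverse of norm $M^{O(1)}$.

> **Algorithm 2: a left inverse that uses $V^\dagger$ once**
>
> 1. For each $p$, let $\varphi_p$ be the first component of $\Psi_p^\dagger(\partial_{d_p}F)$.
> 2. Find the least squares solution $t$ of $\sum_pt_pv_p^3=F-\frac12\sum_pv_p^2\varphi_p$.
> 3. Output the forms $\frac12\varphi_p+t_pv_p$.

**Error Analysis:** If $F=\sum_pv_p^2\theta_p$, then (5) gives $\varphi_p=2\theta_p+\theta_p(d_p)v_p$. Step 2 then has the exact solution $t_p=-\theta_p(d_p)/2$, so the output is $\Theta$.

On arbitrary $F$, differentiation costs a factor $O(\sqrt B)$ in norm. Every other operation costs a factor $M^{O(1)}$. So $K=M^{O(1)}B^{1/2}$.

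**Complexity Analysis:** The normal equations for $\Psi_p$ have order less than $2n$. They can be formed from $V$, its Gram matrix and $\partial_{d_p}F$, and then solved, in $O(T_{MM}(n))$ operations.

The forms $\Phi(V)$ and $\sum_pv_p^2\varphi_p$, all the derivatives $\partial_{d_p}F$, and the normal equations of step 2 are obtained slice by slice with $O(n)$ matrix products. One refinement step therefore costs $n^{\omega+1+o(1)}$.

### 6.3 Loss $B$ in linear time

Choose $\xi,\xi'$ independently and uniformly in $\{1,\dots,100r^2\}^n$. We claim that with probability at least $0.98$, for all $p\ne q$,

$$|u_p(\xi)|\ge M^{-O(1)},\qquad|u_p(\xi)u_q(\xi')-u_q(\xi)u_p(\xi')|\ge M^{-O(1)}. \tag{13}$$

**Probability Analysis:** Apply (12) to $u_q^2-t^2u_p^2$, where $tu_p$ is the projection of $u_q$ on the line through $u_p$. This shows that $u_q$ is at distance at least $M^{-O(1)}$ from that line. So each linear or bilinear form in (13) has a coefficient of modulus at least $M^{-O(1)}$.

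On our grid, a linear form with a coefficient of modulus $\beta$ has modulus below $\beta/2$ with probability at most $1/(100r^2)$. Apply this once to each linear form and twice to each bilinear form. A union bound proves the claim. For large $C$, the bounds (13) then hold for every close $V$ as well.

**Error Analysis:** Let $F_\xi$ be the symmetric bilinear form of $\partial_\xi F$. For $p\ne q$ and $y\in\ker V$,

$$F_\xi(d_p,d_q)=v_p(\xi)\theta_p(d_q)+v_q(\xi)\theta_q(d_p),\qquad F_\xi(d_p,y)=v_p(\xi)\theta_p(y).$$

By (13), these equations and those for $\xi'$ determine

$$\varphi_p=\theta_p\circ(I-V^\dagger V)+\sum_{q\ne p}\theta_p(d_q)\,v_q$$

through a linear map of norm $M^{O(1)}B$.

We have $\theta_p=\varphi_p+t_pv_p$ for some scalars $t_p$. We find them by least squares from

$$3\sum_pt_pv_p(\xi)\,v_p^2=\partial_\xi\Big(F-\sum_pv_p^2\varphi_p\Big).$$

By (12) and (13), this costs a further factor $M^{O(1)}$. So $K=M^{O(1)}B$.

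**Complexity Analysis:** The left inverse reads only $\partial_\xi F$ and $\partial_{\xi'}F$. We compute these two derivatives of $T'$ once, in $O(n^3)$ operations. Each refinement step then costs $O(T_{MM}(n))$.

### 6.4 No loss in $B$

Take $\Lambda_V=J_V^\dagger$, which has norm at most $2M$. By (3), row $q$ of $J_V^*J_V\Theta$ is

$$3\sum_p\big(\langle v_p,v_q\rangle^2\theta_p+2\langle v_p,v_q\rangle\langle\theta_p,v_q\rangle v_p\big).$$

So $J_V^*J_V$ can be applied with $O(1)$ matrix products. The right-hand side of the normal equations takes $O(n)$ products, and conjugate gradients solves them exactly in at most $nr$ iterations. One refinement step costs $n^{\omega+2+o(1)}$. This completes the proof of Theorem 1.4. ∎

## 7 The Lower Bound for Smoothed Inputs

In the smoothed model of [KS24], the matrix $U$ is drawn from $\mathcal N(\overline U,\sigma^2I)$, with $\overline U$ real and arbitrary.

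A *smoothed $(s,c)$-algorithm* is defined as in Definition 1.2, but only for $r=n$, and with condition 1 weakened as follows. Fix any admissible $M,B,\delta$, any $\overline U$, any $\sigma\in(0,1]$, and any measurable rule that chooses $T'$ from $U$. Then the event that (2) holds and the output is not $(M^aB^s\delta)$-approximate must have probability at most $1/3$, over both $U$ and the algorithm's coins.

**Theorem 7.1.** *Let $0\le s<1/2$ and $c\ge3$, and allow Gaussian samples at unit cost. If a smoothed $(s,c)$-algorithm exists, then for every fixed $k$, $\mathrm{SLS}_k$ can be solved with probability at least $2/3$ in $N^{\max(c,\omega+1)/2+o(1)}$ operations. Hypothesis 1.5, in this model, therefore implies $c\ge4$.*

*Proof.* Run Algorithm 1 with $n=r$ and with a standard Gaussian matrix $G$. Then

$$U\sim\mathcal N(W+\tau\Theta^*,\eta^2I),$$

and $T'$ is a function of $U$. So the input is a smoothed instance.

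By [KS24, Section 6], with probability at least $1-n^{-1/2}-e^{-2n/\pi^2}$,

$$\|U_0\|_F^2+\|U_0^\dagger\|_F^2\le98\eta^2n^3+2n\|W\|^2+e^2n^4/\eta^2.$$

For large $n$, the right-hand side is at most $10n^4/\eta^2\le R^2/\eta^2$. By Markov's inequality, $\|G\|_F\le R$ with probability $1-o(1)$. So (11) holds with probability $1-o(1)$. The error analysis of Section 5 then gives accuracy $N^{-3k}$ with probability at least $2/3-o(1)$.

A successful output $x$ passes the test $\|Sx-b\|\le N^{-2k}$, and any $x$ that passes is within $N^{-k}$ of $S^{-1}b$. Two independent runs, each stopped at the time bound, therefore succeed with probability at least $2/3$.

Since $G$ is dense, we compute $\Phi(U_0)$ slice by slice, in $n^{\omega+1+o(1)}$ operations. The other costs are unchanged. ∎

## References

[BaV21] M. Bafna and N. Vyas. Optimal fine-grained hardness of approximation of linear equations. arXiv:2106.13210, 2021.

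[BBV19] C. Beltrán, P. Breiding and N. Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM J. Matrix Anal. Appl.* 40, 2019. arXiv:1807.04159.

[BCMV14] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[Ben64] V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Tech. J.* 43, 1964.

[BV18] P. Breiding and N. Vannieuwenhoven. The condition number of join decompositions. *SIAM J. Matrix Anal. Appl.* 39, 2018.

[D+20] T. Dao et al. Kaleidoscope: an efficient, learnable representation for all structured linear maps. ICLR 2020.

[HS52] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.

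[Kel26] J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[KS24] P. Koiran and S. Saha. Undercomplete decomposition of symmetric tensors in linear time, and smoothed analysis of the condition number. arXiv, March 2024.

[KWZ20] R. Kyng, D. Wang and P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. SODA 2020.

[KZ17] R. Kyng and P. Zhang. Hardness results for structured linear systems. FOCS 2017.

[Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.

[SVD13] L. Sorber, M. Van Barel and L. De Lathauwer. Optimization-based algorithms for tensor decompositions: canonical polyadic decomposition, decomposition in rank-$(L_r,L_r,1)$ terms, and a new generalization. *SIAM J. Optim.* 23, 2013.

[Van17] N. Vannieuwenhoven. Condition numbers for the tensor rank decomposition. *Linear Algebra Appl.* 535, 2017.

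[Wak68] A. Waksman. A permutation network. *J. ACM* 15, 1968.
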